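# A Conditional Factor-2 Lower Bound for k-Prototype Learning of 3D Rigid Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-prototype learning, $n$ point sets in 3D are to be represented by $k$ prototypes so that the total Euclidean matching cost under rigid transformations is as small as possible. Ding, Berezney and Xu showed that a $\lambda$-approximation for metric $k$-median on the graph of pairwise alignment costs gives a $2\lambda$-approximation. We show that the factor 2 cannot be reduced when $k$ is part of the input, assuming that systems of quadratic equations over $\mathbb F_2$ require exponential time in the worst case. Under this assumption, no polynomial-time algorithm achieves ratio $2-\epsilon$. This holds even if each structure has polylogarithmically many points and a nearly optimal $k$-median solution on the graph is supplied for free. Unconditionally, such an algorithm would let us decode every binary linear code in subexponential time.

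## 1 Introduction

A standard way to summarize a collection of shapes is to cluster them and keep one prototype per cluster. Ding, Berezney and Xu [8] formalized this task for unlabeled 3D point sets that may be moved rigidly, motivated by the arrangement of chromosome territories in the cell nucleus. Their algorithm builds the *correlation graph* of pairwise alignment costs and solves metric $k$-median on it. Restricting the prototypes to input structures loses a factor of at most 2, so a $\lambda$-approximation on the graph is a $2\lambda$-approximation overall [8, Theorem 3]. They then refine the prototypes geometrically, without a better guarantee.

The proof of the factor 2 uses only the triangle inequality. Since the points lie in three dimensions, one would expect a good geometric refinement to recover part of the loss. In this paper, we show that no polynomial-time refinement does so in the worst case, provided that $k$ may grow and that quadratic equations are exponentially hard.

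**Related work:** A recent preprint gives a $(1+2/e+\epsilon)$-approximation for metric $k$-median [17]. With [8], this yields ratio $2+4/e+\epsilon$ for $k$-prototype learning. Ding and Liu [9] proved NP-hardness for a related prototype problem with squared costs in high dimension. The strongest published inapproximability we know to carry over to 3D rigid structures is that of $k$-median with free centers in the Hamming metric. It is $1+1/e$ under the Johnson Coverage Hypothesis [7].

The closest result to ours is due to Cohen-Addad, Karthik and Lee [6]: $k$-median with free centers in $\ell_\infty$ is NP-hard to approximate within $2-\epsilon$. We borrow their encoding of conflicts by coordinates $\pm2$ and their matching argument. Their instances have polynomially many dimensions, and we know no way to represent them by 3D structures of polynomial size.

**Our contributions and main ideas:** Our main result is a subexponential-time reduction from quadratic equations over $\mathbb F_2$ to $k$-prototype learning, with a gap arbitrarily close to 2 (Theorem 2). In the instances it produces, *every* choice of $k$ medians in the correlation graph is nearly optimal for the graph problem. Hence, under Hypothesis 1 below, the factor 2 in $2\lambda$ is optimal (Corollary 1). Given [17], the problem is then strictly harder to approximate than metric $k$-median.

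The geometric part of the proof provides gadgets of constant size. It shows that any fixed finite metric is realized, almost exactly, by matching costs in 3D. Such universality questions go back to Bourgain [5]. Andoni, Naor and Neiman [2] treated costs $\|\cdot\|^p$ with $p>1$ using "wires" of points, and asked about $p=1$. We need the case $p=1$ only as a tool, and we prove it in full because we have no published proof to cite. We also start from wires, and we remove their cost by superposing many scales, in the style of reiterated homogenization [1].

The combinatorial part has to work with such small gadgets. We let each structure describe one verifier's view of a probabilistically checkable proof, as in [12]. Two views are compared only by equality tests, and these can be hashed to constant size. The proof is a vector-valued Hadamard encoding, following [3, 14]. Since clustering must serve almost all structures, we randomize the proof so that every accepting view is equally likely. This use of zero knowledge follows Feige and Kilian [13].

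## 2 Preliminaries

In this section, we recall the problem from [8] and state our assumption.

**Definition 1 (Alignment).** An *$m$-rigid structure* is a set of $m$ points in $\mathbb R^3$. For two sets or multisets $P,Q$ of $m$ points, $Cost(P,Q)$ is the least total Euclidean length of a perfect matching between them. The *alignment cost* is $\mathcal A(P,Q)=\min_{\mathcal T}Cost(\mathcal T(P),Q)$, over all isometries $\mathcal T$ of $\mathbb R^3$.

**Definition 2 ($k$-Prototype Learning).** Given $m$-rigid structures $P_1,\dots,P_n$ and an integer $k$, find $m$-rigid structures $Q_1,\dots,Q_k$ minimizing $\sum_i\min_j\mathcal A(P_i,Q_j)$. The optimal value is denoted by OPT. The *correlation graph* $\Gamma$ is the complete graph on the $P_i$ with weights $\mathcal A(P_i,P_j)$.

The cost $\mathcal A$ is symmetric and satisfies the triangle inequality [8, Lemma 2]. For fixed $\epsilon>0$, it can be approximated within $1+\epsilon$ in polynomial time [10]. By Kantorovich–Rubinstein duality, $Cost(P,Q)$ is the maximum of $\sum_{p\in P}f(p)-\sum_{q\in Q}f(q)$ over 1-Lipschitz functions $f$.

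**Hypothesis 1.** *There is $\delta>0$ such that no randomized algorithm decides in time $O(2^{\delta\nu})$ whether a system of $O(\nu^2)$ quadratic equations in $\nu$ variables over $\mathbb F_2$ has a solution.*

This worst-case statement is weaker than the exponential-hardness assumptions of multivariate cryptography. The fastest worst-case algorithm we know takes time $O(2^{0.6943\nu})$ [11]. If the hypothesis fails, then nearest codewords in all binary linear codes of length $\nu$ can be found in time $O(2^{\delta\nu})$ for every $\delta>0$. Indeed, the syndrome equations are linear. A bound on the error weight is checked by $O(\nu)$ gates, and each gate needs one new variable and one quadratic equation.

**Why not use the Exponential Time Hypothesis?** Subexponential algorithms for 3-SAT were reported in 2026 (see [15, 16]), so we assume neither ETH nor Gap-ETH. The reported algorithms do not save a fixed power of the formula size in the exponent [16]. Writing a dense quadratic system as a formula increases its size polynomially, so applying them to that formula does not refute Hypothesis 1.

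We also use the linearity test of Blum, Luby and Rubinfeld.

**Fact 1 ([4]).** *Let $\pi$ be a map between finite abelian groups. If $\pi(\alpha+\beta)\ne\pi(\alpha)+\pi(\beta)$ with probability at most $0.01$ for independent uniform $\alpha,\beta$, then $\pi$ agrees with a homomorphism on at least a $0.98$ fraction of its domain.*

## 3 Structures with prescribed alignment costs

In this section, we build the gadgets. No complexity assumption is used.

**Theorem 1.** *For every finite metric space $(M,d)$ and $\epsilon>0$, there are multisets $X_a\subset\mathbb Q^3$, $a\in M$, of a common size, such that $(1-\epsilon)d(a,b)\le Cost(X_a,X_b)\le d(a,b)$ for all $a,b$.*

We first give an overview. Each point of $M$ becomes a system of axis-parallel wires, and two systems are joined by a short bridge whose length represents their distance. This would realize $d$ if transport along wires were free. To make one direction almost free, we nest $L$ copies of the construction at finer and finer scales, each inside the wires of that direction in the previous copy. The represented distances add up linearly in $L$. The flows on the shared wires cancel, and cost only $O(\sqrt L)$. We do this once for each axis.

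We may assume that all nonzero distances in $M$ are at least 1. Fix a small $\eta\in(0,1/2)$.

### 3.1 Multi-scale networks

Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\Omega=(\mathbb T^3)^\ell$ the uniform probability measure. The entries of $(\xi_1,\dots,\xi_\ell)\in\Omega$ stand for positions at successively finer scales. A *field* is a bounded measurable map $\Omega\to\mathbb R^3$. Superscripts denote coordinates, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors. Null sets are ignored.

**Definition 3 (Closed and Exact Fields).** The *leading part* of a nonzero frequency $(\theta_1,\dots,\theta_\ell)\in(\mathbb Z^3)^\ell$ is its last nonzero entry $\theta_l$. A field is *closed* if its Fourier coefficient at each nonzero frequency is orthogonal to the leading part. It is *exact* if it has mean zero and each such coefficient is a multiple of the leading part.

Equivalently, for every $l$, the conditional expectation given $\xi_1,\dots,\xi_l$ is divergence-free in $\xi_l$ (closed), or is curl-free in $\xi_l$ and has overall mean zero (exact). We use three consequences.

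* **Orthogonality.** If $u$ is closed and $G$ is exact, then $\mathbb E[G\cdot u]=0$ by Parseval's identity.
* **Products.** Consider a field on $\Omega_1\times\dots\times\Omega_L$. View its conditional expectation given $\omega_1,\dots,\omega_l$ as a function of $\omega_l$, with the earlier variables fixed. If all these functions are closed, the field is closed. If they are all exact up to additive constants and the field has mean zero, it is exact.
* **Stretching.** Given positive rationals $A_1,A_2,A_3$, choose positive integers $N_j$ with $N_jA_j$ independent of $j$. Substitute $N_j\xi_l^j$ for every $\xi_l^j$, which preserves the measure. Then multiply each $u^j$ by $A_j$ and divide each $G^j$ by $A_j$. By the chain rule, a closed $u$ stays closed and an exact $G$ stays exact. The value $\mathbb E[G\cdot u]$ is unchanged for any pair of fields. We suppress the substitution in our notation.

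**Definition 4 (Network).** A *network* assigns three fields to each ordered pair $e=(a,b)$ of points of $M$: a *bridge field* $r_e$ parallel to $\mathbf e_3$, a *wire field* $w_e$, and an exact field $G_e$. We require $\mathbb Er_e=\mathbb Ew_e=0$. Writing $u_e=r_e+w_e$, we also require $u_{ab}+u_{bc}-u_{ac}$ to be closed for all $a,b,c$. The *gain* of $e$ is $\mathbb E[G_e\cdot u_e]$. For each direction $j$, put
$$S_j=\max_e\|G_e^j\|_\infty,\qquad C_j=\max_e\mathbb E|w_e^j|.$$

In the end, $u_{ab}$ will be a transport between $X_a$ and $X_b$. The field $G_{ab}$ will be the gradient of a Lipschitz function certifying its near-optimality.

**Definition 5 (Carrier).** A *carrier* for direction $j$ is a bounded function $\sigma_j\ge0$ of mean 1 such that $\sigma_j\mathbf e_j$ is closed and $w_e^j=\sigma_jh_e^j$ for bounded functions $h_e^j$. We set $h_e^j=0$ where $\sigma_j=0$. The *defect* of the carrier is $q_j=H_jB_j$, where
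$$H_j^2=\max_e\mathbb E[\sigma_j(h_e^j)^2],\qquad B_j^2=\sum_e\mathbb E[\sigma_j(G_e^j)^2].$$

**Lemma 1.** *There is a network in which every $e$ has gain $d(e)$, $\mathbb E|r_e|\le(1+\eta)d(e)$, $S_3\le1$, and every direction $j$ has a carrier with $B_j=0$.*

*Proof.* Take $\Omega=\mathbb T^3$, and use zero fields for pairs $(a,a)$. Choose distinct numbers $p_a\in(0,1)$ for $a\in M$, and distinct heights $z_e\in(0,1)$ for the ordered pairs of distinct points. Let $\kappa>0$ be small and let $s=\eta\kappa$.

Give each point $a$ the circle $\{p_a\}\times\{p_a\}\times\mathbb T$. For $e=(a,b)$, also give $a$ the circle $\mathbb T\times\{p_a\}\times\{z_e\}$, and give $b$ the circle $\{p_b\}\times\mathbb T\times\{z_e+\kappa d(e)+s\}$. Let $K_a$ be the union of the circles of $a$, thickened by adding the cube $[0,s]^3$.

The two thickened circles of a pair $e$ are at distance $\kappa d(e)$. Any other two circles with different owners stay a fixed positive distance apart as $\kappa\to0$. Thus $\operatorname{dist}(K_a,K_b)\ge\kappa d(a,b)$ for small $\kappa$. The function equal to $\kappa d(a,c)$ on each $K_c$ therefore extends to a 1-Lipschitz function $f_a$ on $\mathbb T^3$. Put $G_{ab}=\nabla f_a$.

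For $e=(a,b)$, consider the following path. It rises from $(p_a,p_a,0)$ to height $z_e$ and moves in direction 1 to $(p_b,p_a,z_e)$. It then crosses a vertical *bridge* of length $\kappa d(e)+s$, moves in direction 2, and descends to $(p_b,p_b,0)$. Let $F_{ab}$ be the flow of strength $1/\kappa$ along this path, averaged over translations in $[0,s]^3$. Put $u_{ab}=(F_{ab}-F_{ba})/2$. The sources and sinks of $u_{ab}+u_{bc}-u_{ac}$ cancel, so this field is closed. Integrating $\nabla f_a$ along the paths gives gain $d(a,b)$.

Let $r_{ab}$ be the contribution of the two bridges, and let $w_{ab}$ be the rest. The bridges have equal lengths and are traversed in opposite directions. Hence $\mathbb Er_{ab}=0$ and $\mathbb E|r_{ab}|\le d(a,b)+\eta$.

Let $\sigma_j$ be the uniform density on the union of the thickened circles of direction $j$. It does not depend on $\xi^j$. Its support contains that of every $w_e^j$, and every $G_e$ vanishes there. Finally, subtract $(\mathbb Ew_e^j)\sigma_j$ from $w_e^j$. This makes the mean zero and affects neither closedness nor gains. $\square$

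### 3.2 Removing the cost of one direction

The difficulty is to treat one direction without spoiling those still to be treated. We handle this by stretching the nested copies by very different factors in the untreated directions.

**Lemma 2.** *Suppose that a network has carriers for a direction $i$ and for all directions in a set $U\subseteq\{1,2\}\setminus\{i\}$. Then there is a new network, marked by primes, with the following properties.*

1. *All gains are multiplied by a common factor in $[1-\eta,1]$, and $\mathbb E|r_e'|\le\mathbb E|r_e|$.*
2. *$C_i'\le\eta$ and $S_i'C_i'\le q_i/\sqrt\eta+\eta$. If $B_i=0$, then $S_i'\le S_i$.*
3. *Every $j\in U$ has a carrier of defect at most $2q_j+\eta^2$.*
4. *For $j\notin U\cup\{i\}$, we have $S_j'\le S_j/(1-\eta)$ and $C_j'\le C_j$.*

*Proof.* **Thinning.** Append a finest variable $\xi\in\mathbb T^3$, and let $j,j'$ be the directions other than $i$. Define
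$$Z=\{\xi^j\in[0,\eta],\ \ \xi^{j'}\in[0,\eta\sigma_i/\|\sigma_i\|_\infty]\},\qquad\rho=\Pr[Z]=\eta^2/\|\sigma_i\|_\infty.$$
Let $\varphi:\mathbb T\to\mathbb R$ equal 0 on $[0,\eta]$ and $1/(1-\eta)$ elsewhere. Keep the bridge fields and make the following changes.

* Replace $\sigma_i$ by $\mathbf 1_Z/\rho$, and $w_e^i$ by $h_e^i\mathbf 1_Z/\rho$.
* Multiply $G_e^j$ by $\varphi(\xi^j)$. Multiply $w_e^j$, and $\sigma_j$ if $j\in U$, by $\varphi(\xi^{j'})$. Do the same with $j$ and $j'$ exchanged.

Averaging over $\xi$ recovers the old fields and carriers. Each coordinate of a flow is independent of the same coordinate of $\xi$, while each coordinate of $G_e$ depends on no other coordinate of $\xi$. So we again have a network with carriers.

By independence of the coordinates of $\xi$, the gains and all the numbers $C$ and $H$ are unchanged. So are $S_i$ and $B_i$. In the other two directions, $S$ and $B^2$ grow by a factor of at most $1/(1-\eta)$. From now on, unprimed symbols refer to this thinned network. It satisfies
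$$\sigma_i=\mathbf 1_Z/\rho,\qquad G_e^j=0\text{ on }Z\ \ (j\ne i),\qquad\sigma_j=0\text{ on }Z\ \ (j\in U).\tag{1}$$

**Nesting.** Take $L$ independent copies $\omega_1,\dots,\omega_L$ of the underlying variable. Stretch copy $l$ by $A_l$ in the directions of $U$ and by 1 in the others, and let $D_l$ be the corresponding diagonal matrix. The integer $L$ and then the rationals $1=A_1\ge\dots\ge A_L>0$ are chosen below.

Let $I_l$ be the indicator that $\omega_1,\dots,\omega_l\in Z$. Let $W_l=I_l/\rho^l$, with $I_0=W_0=1$. Put
$$Y_{e,l}=\sum_{s\le l}G_e^i(\omega_s),\qquad\tau=B_i\sqrt{L/\eta}.$$
Let $\chi_l$ be the indicator that $|Y_{e,s}|\le\tau$ for all $e$ and all $s<l$. Define
$$G_e'=\sum_l\chi_lI_{l-1}D_l^{-1}G_e(\omega_l),\qquad r_e'=\frac1L\sum_l\chi_lW_{l-1}r_e(\omega_l),$$
$$w_e'^{\,j}=\frac1L\sum_l\chi_lW_{l-1}\big(D_lw_e(\omega_l)\big)^j\quad(j\ne i),\qquad w_e'^{\,i}=\frac{W_L}{L}\sum_l\chi_lh_e^i(\omega_l).$$

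These fields have mean zero, and $G_e'$ is exact by the rule for products. Since $\mathbb Er_e=\mathbb Ew_e=0$, terms with index greater than $l$ vanish when we condition on $\omega_1,\dots,\omega_l$. Up to a term depending only on $\omega_1,\dots,\omega_{l-1}$, this conditional expectation of $u_e'$ is
$$\frac{W_{l-1}}L\Big(\chi_lD_lu_e(\omega_l)+\Big[\sum_{s<l}\chi_sh_e^i(\omega_s)\Big]\sigma_i(\omega_l)\mathbf e_i\Big).\tag{2}$$
As $\sigma_i\mathbf e_i$ is closed, (2) shows that $u_{ab}'+u_{bc}'-u_{ac}'$ is closed. Thus we have a network.

**Gains.** Pair the $l$-th term of $G_e'$ with (2). Orthogonality gives $\mathbb E[\sigma_iG_e^i]=0$, so
$$\mathbb E[G_e'\cdot u_e']=\Big(\frac1L\sum_l\mathbb E[\chi_lW_{l-1}]\Big)\,\mathbb E[G_e\cdot u_e].$$
Under the probability density $W_L$, the $\omega_l$ are independent with density $\sigma_i$, and $\mathbb E[\chi_lW_{l-1}]$ is the probability that $\chi_l=1$. Each $Y_{e,l}$ is then a mean-zero random walk, and the final variances sum to $LB_i^2$. Kolmogorov's maximal inequality and a union bound over $e$ give $\mathbb E[\chi_lW_{l-1}]\in[1-\eta,1]$. (If $B_i=0$, the walks are identically zero.) This proves property 1.

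**Direction $i$.** The sum $G_e'^{\,i}$ is the walk $Y_e$, stopped no later than its first exit from $[-\tau,\tau]$. Hence $S_i'\le\tau+S_i$. Under the density $W_L$, the terms $\chi_lh_e^i(\omega_l)$ are martingale differences with second moments at most $H_i^2$. Hence $C_i'\le H_i/\sqrt L$, and
$$S_i'C_i'\le q_i/\sqrt\eta+S_iH_i/\sqrt L.$$
A large $L$ gives property 2.

**The other directions.** Let $j\ne i$. By (1), the $l$-th term of $G_e'^{\,j}$ can be nonzero only if $l$ is the first index with $\omega_l\notin Z$. If $j\notin U$, nesting therefore does not increase $S_j$. It does not increase $C_j$ either, because $\mathbb EW_{l-1}=1$. This proves property 4.

Now let $j\in U$. Define
$$\sigma_j'=\sum_lp_l\,\sigma_j(\omega_l),\qquad p_l=A_l^2\rho^{1-l}/V,$$
where $V$ is chosen so that the $p_l$ sum to 1. This is a carrier. By (1), the terms of $w_e'^{\,j}$ have disjoint supports. Using $\mathbb EW_{l-1}^2=\rho^{1-l}$, we get
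$$H_j'^{\,2}=\max_e\mathbb E\frac{(w_e'^{\,j})^2}{\sigma_j'}\le\frac1{L^2}\sum_l\frac{A_l^2\rho^{1-l}H_j^2}{p_l}=\frac{VH_j^2}L.\tag{3}$$

Where $\sigma_j(\omega_l)>0$, we have $\omega_l\notin Z$. There, either $I_{l-1}=1$ and only the $l$-th term of $G_e'^{\,j}$ survives, or $|G_e'^{\,j}|\le S_j/A_{l-1}$. Thus
$$\sum_e\mathbb E\big[\sigma_j(\omega_l)(G_e'^{\,j})^2\big]\le\frac{\rho^{l-1}B_j^2}{A_l^2}+\frac{|M|^2S_j^2}{A_{l-1}^2},$$
where the last term is absent for $l=1$. Given $\zeta>0$, choose $A_2,A_3,\dots$ successively so small that the last term is at most $\zeta\rho^{l-1}/A_l^2$ for every $j\in U$. Summing with weights $p_l$ gives $B_j'^{\,2}\le L(B_j^2+\zeta)/V$.

Together with (3), this gives $q_j'\le H_j\sqrt{B_j^2+\zeta}$. Thinning multiplied the defect by at most $\sqrt2$, so a small $\zeta$ gives property 3. $\square$

### 3.3 From networks to point sets

*Proof of Theorem 1.* Start from Lemma 1. Apply Lemma 2 three times, with $(i,U)=(3,\{1,2\})$, then $(2,\{1\})$, and then $(1,\emptyset)$. The defects of the treated directions are $0$, at most $\eta^2$, and at most $3\eta^2$, respectively. The resulting network satisfies
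$$S_3\le(1-\eta)^{-2},\qquad C_3\le\eta,\qquad S_1C_1\le4\eta,\qquad S_2C_2\le4\eta.$$
Stretch directions 1 and 2 so that $S_1,C_1,S_2,C_2\le3\sqrt\eta$. For pairs $e$ of distinct points, and some $\eta'=O(\sqrt\eta)$, we obtain
$$|G_e|\le1+\eta',\qquad\mathbb E|u_e|\le(1+\eta')d(e),\qquad\mathbb E[G_e\cdot u_e]>(1-\eta')d(e).\tag{4}$$
Convolution with a Fejér kernel of high order preserves closedness, exactness and (4). So we may assume that all fields are trigonometric polynomials.

Fix $o\in M$. Put $v_a=u_{oa}$ and $c_{ab}=u_{ab}+v_a-v_b$. The field $c_{ab}$ is closed and has mean zero.

For a function $F$ on $\Omega$ and a large integer $N$, define $F^N(x)=F(Nx,N^2x,\dots,N^\ell x)$ on $\mathbb R^3$. A nonzero frequency becomes $\sum_lN^l\theta_l$. As $N\to\infty$, its length tends to infinity and its direction tends to that of the leading part. This has two consequences.

First, for continuous $F$ and integrable $\psi$, we have $\int\psi F^N\to(\int\psi)\,\mathbb EF$. This follows from the Riemann–Lebesgue lemma and uniform approximation of $F$ by trigonometric polynomials.

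Second, we can project each of the finitely many Fourier coefficients orthogonally to, or along, its new frequency. This yields divergence-free fields $\tilde c_{ab}$ and smooth functions $f_{ab}$ on $\mathbb R^3$ with
$$\tilde c_{ab}=c_{ab}^N+o(1),\qquad\nabla f_{ab}=G_{ab}^N+o(1)$$
uniformly.

Fix a smooth, compactly supported $\psi\ge0$ of integral 1, and let $\mu_a=-\operatorname{div}(\psi v_a^N)$. For every Lipschitz $f$, integration by parts gives
$$\int f(\mu_b-\mu_a)=\int\psi\,\nabla f\cdot(v_b^N-v_a^N).\tag{5}$$
For $f=f_{ab}$, the right side tends to $\mathbb E[G_{ab}\cdot(v_b-v_a)]$. By orthogonality, this is the gain of $(a,b)$.

For any 1-Lipschitz $f$ with $f(0)=0$, the right side of (5) is at most
$$\int\psi|u_{ab}^N|+\int f\,\nabla\psi\cdot\tilde c_{ab}+o(1).$$
The first term tends to $\mathbb E|u_{ab}|$. The second tends to zero for each $f$. It does so uniformly in $f$, because the $\tilde c_{ab}$ are uniformly bounded and these $f$ form a compact family on the support of $\psi$. By (4), for large $N$ the supremum of (5) over 1-Lipschitz functions is $(1\pm O(\eta'))d(a,b)$.

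Each $\mu_a$ has integral zero, so the densities $\mu_a+\sum_c|\mu_c|$ are nonnegative and have equal mass. By Kantorovich–Rubinstein duality, their transport distances are the suprema just estimated. Approximate each density in transport distance by the same number of equal point masses at rational locations. For such measures, the transport distance is a common multiple of $Cost$. Taking $\eta$ small and rescaling space proves the theorem. $\square$

### 3.4 Combining gadgets

The gadgets are very large in terms of $|M|$, so we use them only for fixed $M$. The next lemma combines many of them and accounts for rigid transformations.

**Lemma 3.** *Fix a finite metric space $(M,d)$ and $\eta>0$. For every $J$, there are $m=O(J^2)$ and a map from strings $x\in M^J$ to $m$-rigid structures $P(x)$, computable in time polynomial in $J$, such that for all $x,y$,*
$$\Big|\mathcal A(P(x),P(y))-\frac1J\sum_{c=1}^Jd(x_c,y_c)\Big|\le\eta.$$

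*Proof.* Use Theorem 1 with additive error at most $\eta/3$. Suppose that the multisets $X_a$ have $m_0$ points each and lie within distance $\Delta$ of the origin, where $\Delta$ is a positive integer. Let $P(x)$ consist of the *blocks* $X_{x_c}+10\Delta c\,\mathbf e_1$, together with $W\ge2Jm_0$ copies of each of the four *anchors* $0,\mathbf e_1,2\mathbf e_2,3\mathbf e_3$. Under the identity transformation, the cost is at most $\sum_cd(x_c,y_c)\le\Lambda J$, where $\Lambda$ is the diameter of $M$.

Let $\mathcal T$ be an optimal alignment. At least $W/2$ copies of each anchor are matched to anchors. So $\mathcal T$ sends each anchor to within $\zeta=2\Lambda J/W$ of some anchor. The six distances between anchors differ from one another, and from zero, by more than $0.1$. If $\zeta\le0.05$, each anchor must therefore be sent near itself. Since $\mathcal T$ is affine, it moves any point $p$ by at most $\zeta(1+2\|p\|_1)$. For block points this is at most $25\Delta J\zeta$.

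For each $c$, take an optimal dual function for the two blocks at position $c$, normalized to vanish at $10\Delta c\,\mathbf e_1$. Its absolute value is at most $\Delta$ on the ball of radius $\Delta$ about that point. It therefore extends from this ball to a 1-Lipschitz function that vanishes outside radius $2\Delta$. The sum of these extensions is 1-Lipschitz and vanishes at the anchors and their images. Hence
$$Cost(\mathcal T(P(x)),P(y))\ge\sum_cCost(X_{x_c},X_{y_c})-25\Delta J^2m_0\zeta.$$
Some $W=O(J^2)$ makes $\zeta\le0.05$ and the last term at most $\eta J/3$.

Now scale by $1/J$, and separate coincident points by moving each point at most $\eta/(6m)$. This changes every alignment cost by at most $\eta/3$. $\square$

The last perturbation can also be used to make repeated structures distinct.

## 4 The lower bound for $k$-prototype learning

In this section, we first turn a quadratic system into a covering problem for partial functions, and then turn the partial functions into structures.

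### 4.1 Views of a randomized proof

Let $t$ and $g$ be constants, with $g$ sufficiently large in terms of $t$. Given a system in $\nu$ variables, put $D=\lceil(\nu+10)/g\rceil$. Replace the equations by $gD$ random linear combinations of them. Every solution survives, and each non-solution survives with probability $2^{-gD}$. So an unsatisfiable system stays unsatisfiable with probability at least $0.99$.

Using $x^2=x$, write each equation as a homogeneous quadratic form equal to a constant. Pad the variables and split them into $x_1,\dots,x_g\in\mathbb F_2^D$. Split the equations into $g$ groups of $D$. The system becomes
$$\sum_{a,b\le g}\Phi_{(a,b,c)}(x_a,x_b)=y_c\qquad(c=1,\dots,g),\tag{6}$$
with known vectors $y_c\in\mathbb F_2^D$ and known bilinear maps $\Phi_e:\mathbb F_2^D\times\mathbb F_2^D\to\mathbb F_2^D$, for $e\in[g]^3$.

A *witness* $X$ is a list of $K=4g^5+3g$ vectors in $\mathbb F_2^D$:

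* vectors $x_1,\dots,x_{2g}$, of which the last $g$ are called *dummies*;
* vectors $z_{e,a,b}$ for $e\in[g]^3$ and $a,b\in[2g]$;
* $g$ further vectors, called *pads*.

The witness is *valid* if (6) holds and $z_{e,a,b}=\Phi_e(x_a,x_b)$ for all $e,a,b$. For $\alpha\in\mathbb F_2^K$, let $\langle\alpha,X\rangle\in\mathbb F_2^D$ be the corresponding linear combination of its entries. A *table* is any function $\pi:\mathbb F_2^K\to\mathbb F_2^D$.

**Test for a table $\pi$**

1. Choose independent uniform $\alpha,\beta\in\mathbb F_2^K$, $\ \lambda,\lambda'\in\mathbb F_2^{2g}$, $\ \mu\in\mathbb F_2^{[g]^3}$ and $\gamma\in\mathbb F_2^g$.
2. Let $q_1,q_2,q_3,q_4\in\mathbb F_2^K$ be the coefficient vectors of
$$\sum_a\lambda_ax_a,\qquad\sum_b\lambda_b'x_b,\qquad\sum_{e,a,b}\mu_e\lambda_a\lambda_b'z_{e,a,b},\qquad\sum_{a,b,c\le g}\gamma_cz_{(a,b,c),a,b}.$$
3. Query $\pi$ at $\alpha$, $\beta$, $\alpha+\beta$ and the four points $\alpha+q_i$. Put $u_i=\pi(\alpha+q_i)+\pi(\alpha)$.
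4. Accept if
$$\pi(\alpha+\beta)=\pi(\alpha)+\pi(\beta),\qquad u_3=\sum_e\mu_e\Phi_e(u_1,u_2),\qquad u_4=\sum_c\gamma_cy_c.$$

Each of the seven query points is uniformly distributed. A *round* is a choice of the random strings for $t$ independent tests. It is *regular* if the following three conditions hold.

* Its $7t$ query points are distinct.
* Its $2t$ vectors $\lambda,\lambda'$ are linearly independent on the dummy coordinates.
* Its $2t$ vectors $\alpha,\beta$ are linearly independent on the pad coordinates.

For fixed $t$, a random round is regular with probability tending to 1 as $g\to\infty$. For the first condition, note that $0,q_1,\dots,q_4$ are distinct whenever $\mu,\gamma\ne0$ and the second condition holds. Every other possible collision has probability $2^{-K}$. We take $g$ so large that at least half of the rounds are regular, and let $R$ be their number.

**Definition 6 (View).** A *view* is a regular round together with answers to its queries that make all $t$ tests accept. We regard it as a partial function from $\mathbb F_2^K$ to $\mathbb F_2^D$. Two views *conflict* if they give different answers at a common point.

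In each test, the values $\pi(\alpha),\pi(\beta),u_1,u_2$ are free and determine the other accepting answers. So each regular round has exactly $N=2^{4tD}$ views. Put
$$n=RN,\qquad k=tN.$$

**Lemma 4.**

1. *If (6) is satisfiable, there are $k$ tables such that all but at most $e^{-t}n$ views are restrictions of one of them.*
2. *If (6) is unsatisfiable, every conflict-free set of views has size at most $2(0.99)^tR$.*

*Proof.* For the first part, fix a solution of (6) and choose the dummies and pads uniformly at random. This determines a valid witness $X$. The table $\pi=\langle\cdot,X\rangle$ passes every test.

Fix a regular round. By the second regularity condition, its $2t$ values $u_1,u_2$ are jointly uniform. Now fix the dummies. By the third condition, the pads make its $2t$ values $\pi(\alpha),\pi(\beta)$ jointly uniform. Thus each view is a restriction of $\pi$ with probability exactly $1/N$. With $k$ independent tables, a view is missed with probability at most $e^{-t}$. Some choice of tables does at least as well as this expectation.

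For the second part, we claim that every table fails a single test with probability more than $0.01$. Suppose that $\pi$ does not. By Fact 1, it agrees with $\langle\cdot,X\rangle$ on a $0.98$ fraction of the points, for some witness $X$. A union bound over five query points shows that, with probability at least $0.9$, we have $u_i=\langle q_i,X\rangle$ for all $i$.

The witness $X$ is not valid. If some $z_{e,a,b}\ne\Phi_e(x_a,x_b)$, then
$$\sum_{e,a,b}\mu_e\lambda_a\lambda_b'\big(z_{e,a,b}+\Phi_e(x_a,x_b)\big)$$
is a nonzero trilinear map of $(\mu,\lambda,\lambda')$, so it is nonzero with probability at least $1/8$. Otherwise some equation in (6) fails, and $\langle q_4,X\rangle\ne\sum_c\gamma_cy_c$ with probability at least $1/2$. In both cases the test rejects with probability at least $1/8-0.1>0.01$. This contradiction proves the claim.

A conflict-free set contains at most one view per round. Its members extend to a single table, which passes all of their rounds. By the claim, that table passes at most a $(0.99)^t$ fraction of all rounds, and there are at most $2R$ rounds in total. $\square$

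### 4.2 From views to rigid structures

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $\delta>0$, there is a randomized algorithm that, given a quadratic system in $\nu$ variables over $\mathbb F_2$, runs in time $O(2^{\delta\nu})$ and outputs an instance of $k$-prototype learning with $n$ structures of $(\log n)^{O(1)}$ points each, such that:*

1. *If the system is satisfiable, then $\mathrm{OPT}\le(1+\epsilon)n$.*
2. *If it is unsatisfiable, then $\mathrm{OPT}\ge(2-\epsilon)n$ with probability at least $0.99$.*
3. *In both cases, every choice of $k$ medians in $\Gamma$ has cost between $(2-\epsilon)n$ and $(2+\epsilon)n$.*

*Proof.* Put $\eta=\epsilon/5$. Choose $t$ so that $e^{-t}$, $(3/4)^t$ and $2t(0.99)^t$ are all at most $\eta$, and build the views of Section 4.1.

**Construction.** The greedy Gilbert–Varshamov construction gives, in time $2^{O(D)}$, a code $E:\mathbb F_2^D\to\{-1,1\}^{6D}$ of relative distance at least $1/4$. Let
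$$M=\{-2,-1,0,1,2\}^{\mathbb F_2^K\times[t]},$$
with the $\ell_\infty$ metric. This space does not depend on $\nu$, so its gadgets can be built into the algorithm.

Index the positions of a string by the $J=(6D)^t$ tuples $c\in[6D]^t$. We encode each table $\pi$ and each view $p$ as a string in $M^J$. At position $c$, their $(\alpha,i)$-coordinates are, respectively,
$$E(\pi(\alpha))_{c_i}\qquad\text{and}\qquad\begin{cases}2E(p(\alpha))_{c_i}&\text{if }p\text{ is defined at }\alpha,\\0&\text{otherwise.}\end{cases}$$
Let $\bar d$ be the distance between strings, averaged over positions. It has the following properties.

* For a view and a table, $\bar d\le3$. If the view is a restriction of the table, then $\bar d=1$.
* For two views, $\bar d\le4$. If they do not conflict, then $\bar d\le2$.
* For conflicting views, $\bar d\ge4(1-(3/4)^t)\ge4-4\eta$.
* For views with different domains, $\bar d\ge2$.

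Apply Lemma 3, so that alignment costs are within $\eta$ of $\bar d$. The output consists of $k$ and the $n$ structures of the views. Each structure has $m=O(D^{2t})=(\log n)^{O(1)}$ points. Since $R$ is a constant, the running time is $2^{O(tD)}\operatorname{poly}(\nu)$, with an absolute constant in the exponent. This is $O(2^{\delta\nu})$ for large $g$.

**Satisfiable systems.** Use the structures of the $k$ tables from Lemma 4 as prototypes. The total cost is at most $(1+2e^{-t}+\eta)n\le(1+\epsilon)n$.

**Unsatisfiable systems.** With probability at least $0.99$, system (6) is unsatisfiable. Take any $k$ prototypes, and assign each view to a nearest one. In each cluster, choose a maximal collection of disjoint conflicting pairs. The unpaired views of a cluster are conflict-free. By Lemma 4, the total number of unpaired views is at most
$$k\cdot2(0.99)^tR=2t(0.99)^tn\le\eta n.$$
If the structures $P,P'$ form a chosen pair and $Q$ is their prototype, then
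$$\mathcal A(P,Q)+\mathcal A(P',Q)\ge\mathcal A(P,P')\ge4-5\eta.$$
The total cost is therefore at least $(1-\eta)(4-5\eta)n/2\ge(2-\epsilon)n$.

**The correlation graph.** Query points are uniform in a random round. Hence a given view shares a query point with at most $\theta R$ regular rounds, where $\theta=2(7t)^22^{-K}$. Take $g$ so large that $t\theta\le\eta$.

Any one median conflicts with at most $\theta n$ views. Assigning every view to it costs at most $(2+2\theta+\eta)n\le(2+\epsilon)n$.

Conversely, at most $\theta R$ views coincide with a given median as partial functions. So at most $k\theta R\le\eta n$ views coincide with some median. Every other view has $\bar d\ge2$ to every median, since either their domains differ or they conflict. The cost is thus at least $(1-\eta)(2-\eta)n\ge(2-\epsilon)n$. $\square$

**Corollary 1.** *Assume Hypothesis 1, and let $k$ be part of the input. For any fixed $c<2$, no randomized polynomial-time algorithm approximates $k$-prototype learning for 3D rigid structures within a factor $c$. For any fixed $\lambda>1$, this remains true if the algorithm is also given a $\lambda$-approximate solution of metric $k$-median on $\Gamma$.*

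*Proof.* Choose $\epsilon$ with $c(1+\epsilon)^2<2-\epsilon$ and $(2+\epsilon)/(2-\epsilon)\le\lambda$. Apply Theorem 2. By part 3, any $k$ input structures can serve as the $\lambda$-approximate solution.

Run the supposed algorithm, and compute an upper bound on the cost of its output that is accurate within a factor $1+\epsilon$, using [10]. By parts 1 and 2, comparing this bound with $(2-\epsilon)n$ decides the quadratic system with bounded error. The total time is $O(2^{C\delta\nu})$, where $C$ does not depend on $\delta$. Since $\delta$ is arbitrary, this contradicts Hypothesis 1. $\square$

*Remark 1.* On these instances, Theorem 3 of [8] already gives ratio $2(2+\epsilon)/(2-\epsilon)$. The lower bound is therefore tight for the task of turning a nearly optimal solution on $\Gamma$ into prototypes.

*Remark 2.* The satisfiable case uses only the identity transformation. The unsatisfiable case uses only the triangle inequality for the prototypes. So the gap in Theorem 2 persists if the positions of the structures are fixed. It also persists if the prototypes may be weighted point sets of any size and total weight $m$, compared by Earth Mover's Distance.

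## 5 Conclusion

In this paper, we studied the factor 2 that is lost when $k$-prototype learning for 3D rigid structures is reduced to metric $k$-median. If quadratic equations over $\mathbb F_2$ require exponential time, no polynomial-time method can reduce this factor when $k$ is part of the input. Our reduction needs $k$ to grow, so it does not settle the case of a single prototype. It also does not prove NP-hardness, and it does not determine the best overall ratio, which under Hypothesis 1 lies between $2$ and $2+4/e$.
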